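\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\allowdisplaybreaks

\begin{document}
\title{A Logarithmic Degree Threshold for the Convergence of Cooperative Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers federated learning with cooperative gradient coding (CoGC). Each of $M$ clients shares its update with $s$ neighbors and sends one linear combination to the server, which recovers the exact sum or nothing. The convergence theorem of Weng, Ren, Xiao, and Skoglund depends on the mean waiting time between recoveries. For fixed outage probabilities, $p$ between clients and $q$ on the uplinks, this time is exponential in $M$ for their cyclic code, whatever $s$ is. We construct a code for the same protocol that uses $s=O(\log M)$ neighbors and whose waiting time tends to one round. It gives a non-convex convergence bound that holds for every horizon and confidence level and has the same leading terms as the standard bound for perfect links. We also prove a strong converse. If $p+q<1$, there is a sharp threshold at $s=\log M/\log\frac{1}{p+q-pq}$. Below it, every linear code leaves the server without a new model for $\exp(M^{\Omega(1)})$ rounds. For all other $p$ and $q$ we locate the threshold within a factor $(1-p)^{-3/2}$. As $q\to1$, it exceeds the degree needed for connectivity by a factor exponential in $1/(1-q)$.
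\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL) trains a model by repeatedly averaging client updates at a parameter server (PS). On wireless links some updates are lost, and averaging the rest can bias the training. Collaborative relaying \cite{yemini} removes this bias with weights computed from the link statistics, but its aggregate is correct only in expectation.

Gradient coding (GC) aims at the exact sum. Tandon et al.\ \cite{tandon} achieve this against worst-case stragglers by replicating data. Later codes use polynomials that vanish on the data a worker does not hold \cite{halbawi}, or allow any data placement known to the designer \cite{jahani}. Random stragglers need less redundancy \cite{li,charles}. In particular, Wang, Liu, and Shroff \cite{wang} show that load about $\log M/\log(1/q)$ is necessary and sufficient when a random fraction $q$ of the $M$ workers is lost. In all these works, it is known in advance which gradients each worker holds.

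Weng et al.\ \cite{weng} bring GC to FL through cooperative GC (CoGC), in which clients exchange updates instead of data. Their main result, \cite[Theorem 1]{weng}, applies to any scheme that recovers the exact sum with probability $1-P_O$ per round and nothing otherwise. For a sufficiently large number of rounds $T$, a Gaussian approximation gives an $O(T^{-1/2})$ bound at confidence $99.86\%$. With $I$ local steps and data heterogeneity $D^2$, the bound contains a term of order
\begin{equation}\label{eq:old}
\frac{I D^2}{1-P_O}\sqrt{\frac MT},
\end{equation}
and its denominator is positive only if $T>16MI^2/(1-P_O)^2$. The analysis of Koloskova et al.\ \cite{koloskova} gives a better bound in expectation, which still grows with $1/(1-P_O)$. For the cyclic code of \cite{weng}, this factor is exponential in $M$ (Lemma~\ref{lem:cyclic}). The complementary decoder GC$^+$ of \cite{weng} solves for individual updates. To obtain all of them it needs $M$ received packets, and hence retransmissions. Its convergence theorem is proved for homogeneous networks and contains a heterogeneity term of order $T^{-1/4}$.

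The difficulty in lowering $P_O$ is that each client must choose its combination without knowing what the others have heard. Related schemes have additional resources. In \cite{rama}, the PS collects and broadcasts the state of all workers before they encode. Hierarchical coded aggregation bounds the number of erasures per client and uses reliable uplinks \cite{krishnan}, or allows further communication among relays \cite{lu}. To our knowledge, it was open whether the single exchange of CoGC permits $P_O\to0$ as the network grows, and at what cost.

\subsection{Contributions}
Theorem~\ref{thm:main} strengthens \cite[Theorem 1]{weng} under the same assumptions on the objectives and the links.

\smallskip\noindent(\textbf{C1}) We construct a code with $O(\log M)$ neighbors per client and $P_O\le M^{-\Omega(1)}$. It needs no retransmission or link-state feedback, and only upper bounds on the outage probabilities.

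\smallskip\noindent(\textbf{C2}) With this code, we prove a convergence bound for every $T$ and every confidence level. Its constant is absolute, so the factor exponential in $M$ disappears. Heterogeneity enters at order $T^{-2/3}$.

\smallskip\noindent(\textbf{C3}) We prove a strong converse for all linear codes, including those that adapt to the locally observed erasures. It matches our number of neighbors, with the leading constant, when $p+q<1$. Otherwise it matches within a factor $(1-p)^{-3/2}$.

\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:code} the code. Section~\ref{sec:perf} states the outage bounds and the main theorem. Section~\ref{sec:cost} evaluates the threshold, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices. Logarithms are natural.

\section{System Model and Preliminaries}\label{sec:model}
\subsection{Distributed Training}
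The goal is to minimize $F=\frac1M\sum_{m=1}^MF_m$, where $F_m$ belongs to client $m$. Training follows Design 2 of \cite{weng}, the subject of their Theorem 1. All clients start at $\bs g_0$, and $\bs g_r$ denotes the model held by the PS after round $r$.

In round $r$, each client takes $I$ steps of stochastic gradient descent (SGD) with learning rate $\eta$. Its update $\Delta\bs g_m$ is its current model minus $\bs g_{r-1}$. If the PS recovers the sum of the updates, it broadcasts $\bs g_r=\bs g_{r-1}+\frac1M\sum_m\Delta\bs g_m$, and all clients restart from this model. Otherwise $\bs g_r=\bs g_{r-1}$, and the clients continue from their local models.

\subsection{Communication Model}
The link from client $i$ to client $j$ fails with probability $p_{ji}$, and the uplink of $j$ fails with probability $p_j$. Failures are independent across links and rounds. The downlink is reliable. Throughout, we fix $p,q\in(0,1)$ and write
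\[
a=1-p,\qquad u=1-q.
\]
A network is \emph{no worse than} $(p,q)$ if all $p_{ji}\le p$ and all $p_j\le q$. It is \emph{no better than} $(p,q)$ if the reverse inequalities hold. A client is \emph{live} if its uplink works in the current round, and $U$ is the set of live clients.

\subsection{Linear Codes and Decoding}
\begin{definition}\label{def:code}
In a linear code of degree $s$, each client $i$ sends its update to a set $J_i$ of at most $s$ other clients, and each client belongs to at most $s$ of these sets. Let $S_j$ consist of $j$ and the clients that $j$ hears. Using $S_j$ and private randomness, client $j$ chooses $\bs b_j\in\R^M$ supported on $S_j$ and sends $\sum_ib_{ji}\Delta\bs g_i$ to the PS. The overall outage probability is
\[
P_O=\Pp\big(\bs1\notin\operatorname{span}\{\bs b_j:j\in U\}\big).
\]
\end{definition}
As in GC$^+$, the PS knows the coefficients of the packets it receives. The cyclic code of \cite{tandon,weng} has degree $s$. Its standard decoder needs packets from $M-s$ clients that each heard all $s$ of their neighbors.

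\section{The Proposed Code}\label{sec:code}
The PS receives only about $uM$ packets, so the packets must be aligned to involve fewer than $uM$ unknowns. We use two known ingredients: batches of gradients \cite{li,wang}, and Reed--Solomon codewords with prescribed zeros \cite{halbawi}. Here each client places the zeros after seeing its own erasures. Define
\begin{equation}\label{eq:Q}
Q(x)=\frac{1-a^x}{x}=\log\frac1a\int_0^1a^{xt}\,dt,\qquad k=\min\{n\in\mathbb N:n\ge1,\ Q(n)<u\}.
\end{equation}
The function $Q$ decreases strictly to $0$ on $(0,\infty)$, and $Q(1)=p$. Hence $k=1$ exactly when $p+q<1$. The code has two integer parameters $d<B$, chosen in Appendix~\ref{app:ach} independently of $M$ and $s$, with $B\ge3$. Put $w=kB$ and $\nu=\lfloor s/w\rfloor$, and assume $w\le s\le M^{1/3}$.

\begin{itemize}
\item[$\blacktriangleright$] \textbf{Partition:} Divide the clients into \emph{groups} of size $k$, and the groups into \emph{blocks} of $B$ groups. If necessary, pad one block with dummy clients, which have zero updates and always count as heard. There are at least $M/w\ge6\nu^3$ blocks. Divide them into \emph{clusters}, each having $n$ blocks for some $6\nu^3\le n<12\nu^3$. Label the blocks of a cluster by $\mathbb Z_n$.

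\item[$\blacktriangleright$] \textbf{Gradient Sharing:} Let $\mathcal O=\{x+2\nu x^2:x\in[\nu]\}$. The clients of block $\beta$ send their updates to all clients in the blocks $\beta+\mathcal O$, except the padded block. We say that these recipients \emph{serve} $\beta$. Every in-degree and out-degree is at most $\nu w\le s$.

\item[$\blacktriangleright$] \textbf{Encoding:} For $l\in[B]$, let $\bs z_l=(1,l,\dots,l^{d-1})^\top$. Any $d$ of these vectors are linearly independent. For $E\subseteq[B]$, write $\langle E\rangle=\operatorname{span}\{\bs z_l:l\in E\}$. Let $\bs x_{\beta,l}$ be the sum of the updates in group $l$ of block $\beta$, and put
\[
\bs\mu_\beta=\sum_{l=1}^B\bs z_l\,\bs x_{\beta,l}^\top .
\]
If $j$ serves $\beta$, let $E_{j\beta}$ be the set of groups of $\beta$ in which $j$ missed at least one client. Client $j$ draws independent standard Gaussian vectors $\bs c_{j\beta}$ in the spaces $\langle E_{j\beta}\rangle^\perp$ and sends the single packet
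\begin{equation}\label{eq:packet}
\sum_{\beta\text{ served by }j}\bs c_{j\beta}^\top\bs\mu_\beta .
\end{equation}
Every missed group has coefficient zero, so $j$ can compute this packet.

\item[$\blacktriangleright$] \textbf{Aggregation at PS:} In each cluster, the PS solves the received equations \eqref{eq:packet} for the $nd$ rows of the matrices $\bs\mu_\beta$. The first row of $\bs\mu_\beta$ is the sum of the updates in block $\beta$. Adding the first rows gives the exact sum.
\end{itemize}

\begin{remark}[Complexity]
A round uses at most $(s+1)M$ transmissions, as in \cite{weng}. A packet header contains $\nu d\le s$ coefficients. Each linear system at the PS has $O(s^3)$ unknown rows.
\end{remark}

\section{Performance Analysis}\label{sec:perf}
\subsection{Global Aggregation Failure}
We first show that no choice of $s$ makes the cyclic code reliable in a large network.

\begin{lemma}[Cyclic Code]\label{lem:cyclic}
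On a network no better than $(p,q)$, the cyclic code with standard decoding succeeds with probability at most $\max\{u^M,Ma^{M/2}\}$, for every $0\le s<M$.
\end{lemma}
\begin{proof}
A union bound over sets of $M-s$ clients gives $\binom Ms(ua^s)^{M-s}$. For $s=0$ this is $u^M$. Otherwise, let $t=\min\{s,M-s\}\ge1$. Then $\binom Ms\le M^t$ and $s(M-s)\ge tM/2$. The probability is therefore at most $\min\{1,(Ma^{M/2})^t\}\le Ma^{M/2}$.
\end{proof}

\begin{lemma}[Proposed Code]\label{lem:ach}
For every $\varepsilon\in(0,1)$ there are $B,d,s_0$, depending only on $p,q,\varepsilon$, with the following property. If $s_0\le s\le M^{1/3}$, then on every network no worse than $(p,q)$ the code of Section~\ref{sec:code} satisfies
\[
P_O\le M(1-ua^k)^{(1-\varepsilon)s}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:ach}.\end{proof}

If $p+q\ge1$, let $\kappa\ge1$ be the solution of $Q(\kappa)=u$, so that $k=\lfloor\kappa\rfloor+1$. Define
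\begin{equation}\label{eq:c}
c_+=\frac1{\log\frac1{1-ua^k}},\qquad c_0=\frac1{\log\frac1{1-ua}},\qquad
c_-=\begin{cases}c_0,&p+q<1,\\[1mm] \max\Big\{c_0,\dfrac{1}{a^{\kappa}\log(1/q)}\Big\},&p+q\ge1.\end{cases}
\end{equation}

\begin{lemma}[Strong Converse]\label{lem:conv}
For every $0<c<c_-$ there are $\varepsilon>0$ and $M_0$, depending only on $p,q,c$, with the following property. If $M\ge M_0$, then on every network no better than $(p,q)$, every linear code of degree $\lfloor c\log M\rfloor$ satisfies $1-P_O\le\exp(-M^\varepsilon)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:conv}.\end{proof}

\subsection{Convergence Analysis}
We use the three assumptions of \cite{weng}.
\begin{assumption}[Smoothness]
Each $F_m$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Gradient Noise]
Stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across clients and steps, and independent of the links and the code.
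\end{assumption}
\begin{assumption}[Heterogeneity]
$\|\nabla F_m(\bs x)-\nabla F(\bs x)\|^2\le D_m^2$ for all $m$ and $\bs x$.
\end{assumption}
Put $D^2=\frac1M\sum_mD_m^2$, and let $\Delta_0>0$ be an upper bound on $F(\bs g_0)-\inf F$. We bound
\[
\mathcal G_T=\frac1T\sum_{r=0}^{T-1}\E\|\nabla F(\bs g_r)\|^2\ \ge\ \min_{0\le r<T}\E\|\nabla F(\bs g_r)\|^2 .
\]
As in \cite{weng}, the expectation is over the gradient noise, and the probability statements concern the decoding outcomes. The horizon $T$ counts all rounds, including failed ones.

\begin{lemma}[Training with a Given Outage Probability]\label{lem:sgd}
Let Assumptions 1--3 hold, and let $T,I\ge1$, $\delta\in(0,1)$, and $1/(1-P_O)\le\rho<\infty$. Put $\Lambda=\log(3T/\delta)$, $G^2=\rho^2D^2+\rho\sigma^2/I$, and
\begin{equation}\label{eq:eta}
\eta=\min\left\{\frac1{8LI\rho\Lambda},\ \sqrt{\frac{M\Delta_0}{L\sigma^2IT}},\ \frac1I\Big(\frac{\Delta_0}{L^2G^2T}\Big)^{1/3}\right\},
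\end{equation}
where $1/0=\infty$. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
\[
\mathcal G_T\le C\left[\sqrt{\frac{L\Delta_0\sigma^2}{MIT}}+\Big(\frac{L\Delta_0G}T\Big)^{2/3}+\frac{(\rho L\Delta_0+G^2/\rho)\Lambda}{T}\right].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:sgd}.\end{proof}
Lemma~\ref{lem:sgd} is an auxiliary high-probability form of the local SGD rate known in expectation \cite{koloskova}. The substance of the main theorem lies in Lemmas~\ref{lem:ach} and~\ref{lem:conv}, which control $\rho$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold. Fix $p,q\in(0,1)$ and $c>0$, and let $s=\lfloor c\log M\rfloor$. There are $\varepsilon>0$ and $M_0$, depending only on $p,q,c$, such that the following hold for all $M\ge M_0$, all $T,I\ge1$, and all $\delta\in(0,1)$.

(a) If $c>c_+$, the proposed code of degree $s$ has $P_O\le M^{-\varepsilon}$ on every network no worse than $(p,q)$. With the learning rate \eqref{eq:eta} for $\rho=2$, with probability at least $1-\delta$,
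\begin{equation}\label{eq:main}
\mathcal G_T\le C'\left[\sqrt{\frac{L\Delta_0\sigma^2}{MIT}}+\Big(\frac{L\Delta_0\sqrt{D^2+\sigma^2/I}}T\Big)^{2/3}+\frac{L\Delta_0+D^2+\sigma^2/I}{T}\log\frac{3T}\delta\right],
\end{equation}
where $C'$ is an absolute constant.

(b) If $c<c_-$, take any linear code of degree $s$, any learning rate, and any network no better than $(p,q)$. With probability at least $1-T\exp(-M^\varepsilon)$, every round fails, so that $\bs g_T=\dots=\bs g_0$ and $\mathcal G_T=\|\nabla F(\bs g_0)\|^2$.
\end{theorem}
\begin{proof}
For (a), choose $\varepsilon'>0$ with $(1-\varepsilon')c>c_+$. For large $M$, Lemma~\ref{lem:ach} applies and gives $P_O\le M^{1-(1-\varepsilon')c/c_++o(1)}$. Thus $P_O\le M^{-\varepsilon}\le1/2$ for some $\varepsilon>0$, and Lemma~\ref{lem:sgd} with $\rho=2$ gives \eqref{eq:main}. Part (b) follows from Lemma~\ref{lem:conv} and a union bound over the rounds.
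\end{proof}

\begin{remark}[Comparison]
The first two terms of \eqref{eq:main} are those of the standard bound for local SGD with perfect links \cite{koloskova}. There is no term like \eqref{eq:old}, and the link statistics do not appear. On a homogeneous network, Lemma~\ref{lem:cyclic} shows that the cyclic code with standard decoding needs $e^{\Omega(M)}$ rounds for its first update. No sharper analysis of that scheme could therefore give \eqref{eq:main}.
\end{remark}

\begin{remark}[Scope of the Converse]
Lemma~\ref{lem:conv} is uniform over codes. By conditioning, part (b) also covers shared randomness, and graphs and codes redesigned in each round from the past. It does not cover approximate or partial aggregation, joint decoding of several rounds, or codes that mix coordinates of the updates.
\end{remark}

\section{Cost-Efficient Cooperation}\label{sec:cost}
Weng et al.\ \cite[Section V]{weng} seek the smallest $s$ at which the cyclic code meets a target outage probability $P_O^*\in(0,1)$. Let $s^*(M)$ be the corresponding minimum over all linear codes, on the network with $p_{ji}=p$ and $p_j=q$. For every fixed target, Theorem~\ref{thm:main} gives
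\[
(c_--o(1))\log M\le s^*(M)\le(c_++o(1))\log M.
\]

\begin{proposition}\label{prop}
(i) If $p+q<1$, then $c_-=c_+=1/\log\frac1{p+q-pq}$.

(ii) If $p+q\ge1$, then $c_+\le(1-p)^{-3/2}c_-$.

(iii) For fixed $p$ and $q\to1$, we have $c_-\sim a^{-1/u}/u$, whereas $c_0\sim1/(au)$.
\end{proposition}
\begin{proof}
In case (i), $k=1$ and $1-ua=p+q-pq$. In case (ii), $k\le\kappa+1$, so $c_+\le1/(ua^{\kappa+1})$. Since $\log(1/q)\le(1-q)/\sqrt q$ and $q\ge a$,
\[
\frac{c_+}{c_-}\le\frac{\log(1/q)}{ua}\le\frac1{a\sqrt q}\le a^{-3/2}.
\]
For (iii), $\kappa\to\infty$ and $1/u-\kappa=\kappa a^\kappa/(1-a^\kappa)\to0$. Also $\log(1/q)\sim u$ and $\log\frac1{1-ua}\sim ua$.
\end{proof}

\begin{remark}[The Price of Local Knowledge]
If each client transmits to $c\log M$ neighbors with $c>c_0$, a union bound shows that every update reaches a live client with high probability. Clients who knew all link states could then assign each update to one live client. By (i), this knowledge saves nothing to first order when $p+q<1$. By (iii), it saves a factor exponential in $1/(1-q)$ when the uplinks are poor.
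\end{remark}

\section{Conclusion}\label{sec:concl}
With logarithmically many neighbors, CoGC attains the leading terms of the standard perfect-link convergence bound. The required number is determined to first order when $p+q<1$, and within a factor $(1-p)^{-3/2}$ otherwise. The exact constant in the second case remains open. The results hold for every horizon but concern large networks and exact arithmetic. We have not optimized $M_0$, and we make no claim about small systems such as the ten-client experiments of \cite{weng}.

\appendices
\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
Put $h=a^k$. Since $Q(k)<u$, we can fix $\xi>0$ with $1-h+3\xi<\min\{ku,1\}$. For $B\ge\max\{3,1/\xi\}$, let $d=\lceil(1-h+2\xi)B\rceil$. Then
\begin{equation}\label{eq:rate}
d<B,\qquad d<uw.
\end{equation}

\subsection{One Client and One Block}
We claim that for every nonzero $\bs y\in\R^d$,
\begin{equation}\label{eq:escape}
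\Pp(\bs y\in\langle E_{j\beta}\rangle)\le1-h',\qquad h'=h-e^{-2\xi^2B}-\Big(\frac{1-h}{1-h+\xi}\Big)^{d/2}.
\end{equation}
The event is increasing in $E=E_{j\beta}$. We may therefore assume that each group lies in $E$ independently with probability exactly $1-h$. Generate $E$ by first drawing $E^+\subseteq[B]$ with inclusion probability $1-h+\xi$, and then keeping each element with probability $(1-h)/(1-h+\xi)$. By Hoeffding's inequality, $\Pp(|E^+|>d)\le e^{-2\xi^2B}$.

Suppose that $|E^+|\le d$ and $\bs y\in\langle E^+\rangle$. Then $\bs y$ has a unique expansion in $(\bs z_l)_{l\in E^+}$. Its support $A$ is nonempty and determined by $E^+$, and $\bs y\in\langle E\rangle$ requires $A\subseteq E$. If $|A|>d/2$, the conditional probability of $A\subseteq E$ is at most the last term in \eqref{eq:escape}.

On the other hand, $\bs y$ has at most one expansion in $(\bs z_l)_{l\in[B]}$ with support of size at most $d/2$, because two would give a dependence among at most $d$ vectors. So if $|A|\le d/2$, then $A$ is one fixed nonempty set, which lies in $E$ with probability at most $1-h$. This proves \eqref{eq:escape}.

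As $B\to\infty$, we have $h'\to h$. Fix $B$ so large that $h'>0$ and
\[
\lambda:=1-uh'\le(1-uh)^{1-\varepsilon/2}.
\]
There are at most $M$ clusters. It thus suffices to show that, for large $s$, the system of one cluster has rank below $nd$ with probability at most $s^{O(1)}\lambda^s$. All constants below depend only on $p,q,\varepsilon$.

\subsection{The Sharing Graph}
Each client serves at most $\nu$ blocks, and each block is served by at least $(\nu-1)w\ge s-2w$ clients. Moreover, \emph{at most $w$ clients serve both of two given blocks}.

To see this, consider a sum $x+x'+2\nu(x^2+x'^2)$ of two elements of $\mathcal O$. It lies in $[1,6\nu^3]$, so it is determined by its residue modulo $n$. Its residue modulo $2\nu$ determines $x+x'\in[2,2\nu]$. Hence it determines $x^2+x'^2$, and so $\{x,x'\}$. It follows that a nonzero element of $\mathbb Z_n$ is a difference of two elements of $\mathcal O$ in at most one way. Two distinct translates of $\mathcal O$ therefore share at most one block.

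By \eqref{eq:rate}, we can fix $u'$ with $d/w<u'<u$. Call a block \emph{poor} if fewer than $u'\nu w$ live clients serve it. Fix an integer $K$ with $e^{-K(u-u')^2}\le\lambda$. Among any $K$ blocks, each is served by at least $(\nu-K)w$ clients that serve none of the other $K-1$. For large $s$, Hoeffding's inequality shows that fewer than $u'\nu w$ of these clients are live with probability at most $e^{-(u-u')^2s}$. The $K$ sets of clients are disjoint, so
\begin{equation}\label{eq:poor}
\Pp(\text{the cluster has at least $K$ poor blocks})\le n^K\lambda^s .
\end{equation}

\subsection{A Witness of Rank Deficiency}
We use Rado's theorem \cite{rado} in its defect form \cite{perfect}. For finitely many subspaces $W_j$ of a finite-dimensional vector space,
\[
\max_{\bs c_j\in W_j}\operatorname{rank}(\bs c_j)_j=\min_Z\Big(|Z|+\dim\sum_{j\notin Z}W_j\Big).
\]
Independent standard Gaussian vectors in the $W_j$ attain this maximum almost surely, since a nonzero polynomial vanishes only on a null set.

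Apply this to the live clients of the cluster, with $W_j=\bigoplus_\beta\langle E_{j\beta}\rangle^\perp\subseteq\R^{nd}$. The summand is $\{0\}$ if $j$ does not serve $\beta$. If the rank is below $nd$, then almost surely some set $Z$ of live clients satisfies $|Z|<\sum_\beta\dim Y_\beta$, where
\[
Y_\beta=\bigcap\{\langle E_{j\beta}\rangle: j\text{ is live},\ j\notin Z,\ j\text{ serves }\beta\}
\]
and an empty intersection is $\R^d$.

Fix in advance a set $\mathcal Y$ consisting of one nonzero vector from each nonzero intersection of spaces $\langle E\rangle$, $E\subseteq[B]$. Its size is at most the constant $2^{2^B}$. Taking $X=\{\beta:Y_\beta\ne\{0\}\}$, we obtain a \emph{witness of size} $t\ge1$. This is a set $X$ of $t$ blocks, a set $Z$ of fewer than $dt$ clients, and vectors $\bs y_\beta\in\mathcal Y$, such that
\begin{equation}\label{eq:witness}
\bs y_\beta\in\langle E_{j\beta}\rangle\quad\text{whenever $\beta\in X$ and $j\notin Z$ is a live client serving $\beta$.}
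\end{equation}

\subsection{Counting Witnesses}
Put $\zeta=(u'w-d)/2>0$ and $t_0=\lceil\max\{Ku'w,2w\}/\zeta\rceil$.

First let $t\ge t_0$. Condition on a live set with fewer than $K$ poor blocks, and fix $X$, $Z$, and $(\bs y_\beta)$. The number of pairs $(j,\beta)$ in \eqref{eq:witness} is at least
\[
(t-K)u'\nu w-dt\nu=\nu(2\zeta t-Ku'w)\ge\zeta\nu t .
\]
Distinct pairs use disjoint links. By \eqref{eq:escape}, condition \eqref{eq:witness} has probability at most $(1-h')^{\zeta\nu t}$. There are at most $(n|\mathcal Y|(nw+1)^d)^t$ choices of $X$, $Z$, and $(\bs y_\beta)$. Since $n=O(s^3)$, for large $s$ we have
\[
n|\mathcal Y|(nw+1)^d(1-h')^{\zeta\nu}\le(1-h')^{\zeta s/(2w)}\le\tfrac12 .
\]
Summing over $t\ge t_0$ gives probability at most $2(1-h')^s\le2\lambda^s$.

Now let $t<t_0$. Then there are a block $\beta$ and a vector $\bs y\in\mathcal Y$ such that all but at most $dt_0$ clients $j$ serving $\beta$ either are not live or have $\bs y\in\langle E_{j\beta}\rangle$. For fixed $\beta$ and $\bs y$, these events are independent across $j$, and each has probability at most $\lambda$. This case has probability at most
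\[
n|\mathcal Y|(s+1)^{dt_0}\lambda^{s-2w-dt_0}=s^{O(1)}\lambda^s .
\]
Adding the two cases and \eqref{eq:poor} completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
Let $s=\lfloor c\log M\rfloor$ and $\bar J_i=J_i\cup\{i\}$. More live clients can only help decoding, so we may assume $p_j=q$ for all $j$. Let every client compute $\bs b_j$, whether live or not. These vectors are independent of each other and of $U$. All estimates below are uniform over codes.

\subsection{Isolated Clients}
Suppose first that $c<c_0$. We use the isolation argument of \cite{wang}. The update of $i$ reaches no live client, including $i$ itself, with probability at least $q(1-ua)^s$. In that case decoding fails. Greedy selection gives at least $M/(s+1)^2$ clients with disjoint sets $\bar J_i$, and their isolation events are independent. Hence
\[
1-P_O\le\exp\Big(-\frac{qM(1-ua)^s}{(s+1)^2}\Big)=\exp\big(-M^{1-c/c_0-o(1)}\big).
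\]

It remains to treat the case $p+q\ge1$ and $c\,a^\kappa\log(1/q)<1$. Since $Q(x)>u$ for $x<\kappa$, we can fix $x\in(0,\kappa)$, $\xi>0$, and $u<u_1<u_2<u_3<\min\{Q(x),1\}$ such that, with $\theta=a^x$,
\begin{equation}\label{eq:slack}
c(\theta+\xi)\log\frac1{1-u_1}<1.
\end{equation}
Put $\gamma=1-u_3/Q(x)>0$ and $m=(\theta+\xi)s$.

The received vectors span a space of small dimension. We show that, as a result, many updates have at most $m$ clients able to carry them in a decoding relation. A sharp-threshold argument then bounds the probability of decoding.

\subsection{Subspaces of Small Dimension}
For a subspace $V\subseteq\R^M$, let $V[S]$ be the space of vectors in $V$ supported on $S$. Let $\mathcal A_i(V)$ be the family of sets $S$ for which some vector of $V[S]$ is nonzero at $i$. This family is closed under enlarging $S$, and it grows with $V$. Let $S^y\subseteq[M]$ contain each element independently with probability $y$, and put
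\[
h_i(V)=\Pp(S^a\in\mathcal A_i(V)),\qquad h_{ij}(V)=\Pp(S^a\cup\{j\}\in\mathcal A_i(V)).
\]
The set $S_j$ can be coupled to lie in $S^a\cup\{j\}$. So for fixed $V$,
\begin{equation}\label{eq:fresh}
\Pp(\bs b_j\in V,\ b_{ji}\ne0)\le h_{ij}(V).
\end{equation}
Also, $a(h_{ij}-h_i)$ is the covariance of the indicators of $S^a\in\mathcal A_i(V)$ and $j\in S^a$. For any set $J$ with $|J|\le s$, the variable $|S^a\cap J|$ has variance at most $sa$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:own}
\sum_{j\in J}h_{ij}(V)\le|J|\,h_i(V)+\sqrt{s/a}.
\end{equation}

The next lemma combines the area identity for erasure channels \cite{ashikhmin,kudekar} with a classical inequality of reliability theory \cite[Section 2.5]{grimmett}. We include both arguments.

\begin{lemma}\label{lem:area}
At most $\dim V/Q(x)$ indices $i$ satisfy $h_i(V)>\theta$.
\end{lemma}
\begin{proof}
For an increasing family $\mathcal A$ and $t\in(0,1]$, we have
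\begin{equation}\label{eq:ifra}
\Pp(S^{a^t}\in\mathcal A)\ge\Pp(S^a\in\mathcal A)^t.
\end{equation}
Indeed, conditioning on one element and using induction reduces this to $a^ty^t+(1-a^t)z^t\ge(ay+(1-a)z)^t$ for $y\ge z\ge0$. This holds because concavity gives $(z+a(y-z))^t-z^t\le(az+a(y-z))^t-(az)^t$.

Next, $\dim V[S\cup\{i\}]-\dim V[S\setminus\{i\}]$ is the indicator of $S\cup\{i\}\in\mathcal A_i(V)$, and every set in $\mathcal A_i(V)$ contains $i$. Thus
\[
\frac{d}{dy}\E\dim V[S^y]=\frac1y\sum_i\Pp(S^y\in\mathcal A_i(V)).
\]
Integrating over $y\in[a,1]$, substituting $y=a^t$, and using \eqref{eq:ifra}, we obtain
\[
\dim V\ge\sum_i\log\frac1a\int_0^1h_i(V)^t\,dt.
\]
By \eqref{eq:Q}, each index with $h_i(V)>a^x$ contributes at least $Q(x)$.
\end{proof}

\subsection{Many Updates Have Few Useful Carriers}
For $U\subseteq[M]$ and $j\in\bar J_i$, define
\[
V(U)=\operatorname{span}(\{\bs1\}\cup\{\bs b_l:l\in U\}),\qquad
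\phi_{ij}(U)=\mathbb I\{b_{ji}\ne0,\ \bs b_j\in V(U\setminus\{j\})\},
\]
and let $\Phi_i(U)=\sum_{j\in\bar J_i}\phi_{ij}(U)$. Each $\phi_{ij}$ is nondecreasing in $U$ and does not depend on whether $j\in U$.

If $\bs1=\sum_{j\in U}\alpha_j\bs b_j$, then for each $i$ some $j\in U$ has $\alpha_jb_{ji}\ne0$. This $j$ lies in $\bar J_i$, and solving for $\bs b_j$ shows that $\phi_{ij}(U)=1$. Therefore
\begin{equation}\label{eq:nec}
\text{decoding succeeds}\ \Longrightarrow\ \text{for every $i$, some $j\in U\cap\bar J_i$ has $\phi_{ij}(U)=1$.}
\end{equation}
Let $\Pp_v$ be the law in which each client is live with probability $v$ and the vectors $\bs b_j$ keep their distribution. Let $N$ be the number of clients $i$ with $\Phi_i(U)\le m$.

\begin{lemma}\label{lem:few}
For large $M$ and all $v\in[u,u_1]$, we have $\Pp_v(N<\gamma M/2)\le e^{-\sqrt M}$.
\end{lemma}
\begin{proof}
Draw $U^+\subseteq[M]$ with inclusion probability $u_2$. Place each of its elements in a set $W$ independently with probability $\beta=1-v/u_2$, and let $U=U^+\setminus W$. Then $U$ has the required law, and $\beta\ge\beta_0:=1-u_1/u_2>0$.

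Call $i$ \emph{light} if $h_i(V(U^+))\le\theta$. Except with probability $e^{-\Omega(M)}$, we have $\dim V(U^+)\le|U^+|+1\le u_3M$. Lemma~\ref{lem:area} then gives at least $\gamma M$ light clients.

Let $\ell=\lceil\gamma M/(2s^2)\rceil$, $\xi'=\xi\beta_0/8$, and $\Theta=\xi's\ell$. Fix a deterministic set $A$ of $\ell$ clients whose sets $J_i$ are pairwise disjoint. Let $J=\bigcup_{i\in A}J_i$, so that $|J|\le s\ell$. For $j\in J$, let $i(j)$ be the unique $i\in A$ with $j\in J_i$, and put
\[
U_j=U\cup(W\cap[j-1]),\qquad\psi_j=\phi_{i(j)j}(U_j),\qquad\chi_j=h_{i(j)j}(V(U_j)).
\]
We claim that each of the following five inequalities fails with probability at most $e^{-\xi'^2s\ell/2}$:
\begin{align}
|J\cap W|&\le\beta u_2s\ell+\Theta,&|J\setminus U^+|&\le(1-u_2)s\ell+\Theta,\label{eq:a1}\\
\sum_{j\in J\cap W}(\psi_j-\chi_j)&\le\Theta,&\sum_{j\in J\setminus U^+}(\psi_j-\chi_j)&\le\Theta,\label{eq:a2}\\
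\beta\sum_{j\in J\cap U^+}\psi_j&\le\sum_{j\in J\cap W}\psi_j+\Theta.&&\label{eq:a3}
\end{align}
In each case we apply the Azuma--Hoeffding inequality to at most $s\ell$ supermartingale differences in $[-1,1]$. For \eqref{eq:a1}, the summands are independent.

For \eqref{eq:a2}, condition on $U$, $W$, and $(\bs b_j)_{j\in U}$, and reveal the other vectors in \emph{increasing} order of $j$. For $j\notin U$, the space $V(U_j)$ is known before $\bs b_j$ is revealed. By \eqref{eq:fresh}, the conditional mean of $\psi_j$ is at most $\chi_j$.

For \eqref{eq:a3}, condition instead on $U^+$ and on all the vectors, and reveal membership in $W$ in \emph{decreasing} order of $j$. Since
\[
U_j\setminus\{j\}=(U^+\cap[j-1])\cup(U\setminus[j]),
\]
the value $\psi_j$ is known before the membership of $j$ is revealed. Hence $\psi_j(\beta-\mathbb I\{j\in W\})$, for $j\in J\cap U^+$, are martingale differences. This proves the claim.

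There are at most $\binom M\ell\le(2es^2/\gamma)^\ell$ choices of $A$. Since $s\to\infty$, for large $M$ the five inequalities hold for all $A$ simultaneously, except with probability $5e^{-\ell}$.

On this event, suppose that all clients of $A$ are light. Since $U_j\subseteq U^+$, inequality \eqref{eq:own} gives, for every $J'\subseteq J$ and large $s$,
\[
\sum_{j\in J'}\chi_j\le\theta|J'|+\ell\sqrt{s/a}\le\theta|J'|+\Theta.
\]
Together with \eqref{eq:a1}--\eqref{eq:a3}, this yields
\[
\sum_{j\in J\setminus U^+}\psi_j\le\theta(1-u_2)s\ell+3\Theta,\qquad
\sum_{j\in J\cap U^+}\psi_j\le\theta u_2s\ell+4\Theta/\beta.
\]
Since $U\subseteq U_j$, and $\ell\le\Theta$ for large $s$, it follows that
\[
\sum_{i\in A}\Phi_i(U)\le\ell+\sum_{j\in J}\psi_j\le\theta s\ell+8\Theta/\beta_0=m\ell.
\]
So some $i\in A$ has $\Phi_i(U)\le m$.

If more than $\gamma M/2$ light clients had $\Phi_i(U)>m$, greedy selection would find $\ell$ of them with disjoint sets $J_i$, because each choice removes at most $s^2$ candidates. This contradicts the preceding paragraph. Hence $N\ge\gamma M/2$, except with probability $e^{-\Omega(M)}+5e^{-\ell}\le e^{-\sqrt M}$.
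\end{proof}

\subsection{From Few Carriers to Decoding Failure}
Let $f$ be the indicator of successful decoding, and let $\pi(v)=\Pp_v(f=1)$. Fix $v\in[u,u_1]$ and a client $i$. Write $\Pp'$, $\E'$, and $\operatorname{Var}'$ for conditioning on all the vectors $\bs b_j$ and on $U\setminus\bar J_i$. Put $\tau_j=\mathbb I\{j\in U\}$. Then
\begin{equation}\label{eq:decouple}
\Pp'(f=0)\ge\E'\prod_{j\in\bar J_i}(1-\tau_j\phi_{ij})\ge\E'\prod_{j\in\bar J_i}(1-v\phi_{ij})=\E'(1-v)^{\Phi_i}.
\end{equation}
The first inequality is \eqref{eq:nec}. For the second, replace $\tau_j$ by $v$ in the $j$-th factor, one factor at a time. With the other uplinks fixed, $\phi_{ij}$ is constant. Both $1-\tau_j\phi_{ij}$ and the product of the remaining factors are then nonincreasing functions of $\tau_j$. Their covariance is nonnegative, so the replacement cannot increase the expectation.

Let $\alpha=\Pp'(f=1,\Phi_i\le m)$. Then $\Pp'(f=1)\ge\alpha$, and \eqref{eq:decouple} gives $\Pp'(f=0)\ge(1-u_1)^m\alpha$. One of these two probabilities is at least $1/2$, so
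\[
\operatorname{Var}'f\ge\tfrac12(1-u_1)^m\alpha.
\]
Call $j$ \emph{pivotal} if changing $\tau_j$ changes $f$. The Efron--Stein inequality \cite{blm} gives $\operatorname{Var}'f\le v(1-v)\sum_{j\in\bar J_i}\Pp'(j\text{ pivotal})$. Using $v(1-v)\le1/4$ and removing the conditioning,
\[
\sum_{j\in\bar J_i}\Pp_v(j\text{ pivotal})\ge2(1-u_1)^m\,\Pp_v(f=1,\Phi_i\le m).
\]
Since $f$ is nondecreasing in $U$, the Margulis--Russo formula \cite{grimmett} gives $\pi'(v)=\sum_j\Pp_v(j\text{ pivotal})$. Each $j$ lies in at most $s+1$ sets $\bar J_i$. Summing over $i$ and applying Lemma~\ref{lem:few}, we get
\[
\pi'(v)\ge\frac{2(1-u_1)^m}{s+1}\E_v[fN]\ge\Gamma\big(\pi(v)-e^{-\sqrt M}\big),\qquad\Gamma=\frac{\gamma M(1-u_1)^m}{s+1}.
\]
Thus $e^{-\Gamma v}(\pi(v)-e^{-\sqrt M})$ is nondecreasing on $[u,u_1]$. Since $\pi(u_1)\le1$,
\[
1-P_O=\pi(u)\le e^{-\sqrt M}+e^{-\Gamma(u_1-u)}.
\]
By \eqref{eq:slack}, $\Gamma\ge M^{\varepsilon'}$ for some $\varepsilon'>0$ and all large $M$. Any positive $\varepsilon<\min\{\varepsilon',1/2\}$ completes the proof.\hfill$\square$

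\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}
Split the $T$ rounds into epochs, each ending at a successful round or at round $T$. Let their lengths be $R_1,\dots,R_n$.

\subsection{Epoch Lengths}
Put $\rho_0=1/(1-P_O)$. Continuing the rounds beyond $T$ gives independent geometric variables $\tilde R_e$ of mean $\rho_0$, with $R_e\le\tilde R_e$. Note that $\Lambda>1$. Let $\bar R=2\rho_0\Lambda$, $\tau=1/(2\rho_0)$, and $n_0=\lfloor2T/\rho_0+2\Lambda\rfloor$. Each of the next three statements fails with probability at most $\delta/3$.

First, $\tilde R_e\le\bar R$ for all $e\le T$, because $\Pp(\tilde R_e>\bar R)\le P_O^{\lceil\rho_0\Lambda\rceil}\le e^{-\Lambda}$.

Second, $n\le n_0$. Indeed, $n-1$ is at most the number $Y$ of successful rounds, and $\E e^Y\le e^{2T/\rho_0}$, so Markov's inequality applies.

Third, put $X_e=\tau\bar R^{-2}\tilde R_e^3\,\mathbb I\{\tilde R_e\le\bar R\}\le\tau\tilde R_e$. Since $(1-2\tau)e^\tau\le1-\tau$,
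\[
\E[\tilde R_e^3e^{\tau\tilde R_e}]\le2\tau e^\tau\sum_{j\ge1}j^3(1-\tau)^{j-1}\le12e^{1/2}\tau^{-3}\le160\rho_0^3.
\]
The inequality $e^X\le1+Xe^X$ then gives $\E e^{X_e}\le\exp(160\tau\bar R^{-2}\rho_0^3)$. By Markov's inequality, $\sum_{e\le n_0}X_e\le160n_0\tau\bar R^{-2}\rho_0^3+\Lambda$, except with probability $e^{-\Lambda}$.

When all three statements hold, $\rho_0\le\rho$ and $R^2\le\rho R+R^3/\rho$ give
\begin{equation}\label{eq:epochs}
\max_eR_e\le2\rho\Lambda,\qquad\sum_eR_e^3\le328\rho^2(T+\rho\Lambda^3),\qquad\sum_eR_e^2\le328\rho(T+\rho\Lambda^3).
\end{equation}

\subsection{Descent}
Fix decoding outcomes satisfying \eqref{eq:epochs}. They are independent of the gradient noise. We use the usual client-drift argument; see, e.g., \cite{karimireddy}.

Consider an epoch of length $R$, and condition on its starting model $\bs x$. Let $H=RI$ and $\gamma=\eta H$. By \eqref{eq:eta} and \eqref{eq:epochs}, $L\gamma\le1/4$. Let $\bs x_{m,t}$ be the local iterates, and put $\Xi=\max_{t<H}\frac1M\sum_m\E\|\bs x_{m,t}-\bs x\|^2$. We have $\frac1M\sum_m\|\nabla F_m(\bs x)\|^2\le\|\nabla F(\bs x)\|^2+D^2$. Minkowski's inequality, smoothness, and the orthogonality of the noise increments give
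\[
\sqrt\Xi\le\gamma\sqrt{\|\nabla F(\bs x)\|^2+D^2}+\gamma L\sqrt\Xi+\eta\sigma\sqrt H.
\]
Hence
\begin{equation}\label{eq:drift}
\Xi\le4\gamma^2(\|\nabla F(\bs x)\|^2+D^2)+4\eta^2H\sigma^2.
\end{equation}
The average of the local models at the end of the epoch is $\bs x^+=\bs x-\gamma(\bs v+\bs e)$, where $\bs v=\frac1{MH}\sum_m\sum_{t<H}\nabla F_m(\bs x_{m,t})$, $\E\bs e=0$, and $\E\|\bs e\|^2\le\sigma^2/(MH)$. Also $\E\|\bs v-\nabla F(\bs x)\|^2\le L^2\Xi$. By smoothness and \eqref{eq:drift},
\begin{align*}
\E F(\bs x^+)&\le F(\bs x)-\gamma\E\langle\nabla F(\bs x),\bs v\rangle+L\gamma^2\E\|\bs v\|^2+\frac{L\gamma\eta\sigma^2}M\\
&\le F(\bs x)-\frac\gamma2\|\nabla F(\bs x)\|^2+\frac\gamma2L^2\Xi+\frac{L\gamma\eta\sigma^2}M\\
&\le F(\bs x)-\frac{3\gamma}8\|\nabla F(\bs x)\|^2+2\gamma L^2(\gamma^2D^2+\eta^2H\sigma^2)+\frac{L\gamma\eta\sigma^2}M.
\end{align*}
The PS holds $\bs x$ at the start of each of the $R$ rounds, and the next epoch, if any, starts at $\bs x^+$. Summing over the epochs and dividing by $\eta IT$, we obtain
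\begin{align*}
\frac38\mathcal G_T&\le\frac{\Delta_0}{\eta IT}+\frac{L\eta\sigma^2}M+\frac{2L^2\eta^2I^2}T\sum_e\Big(R_e^3D^2+\frac{R_e^2\sigma^2}I\Big)\\
&\le\frac{\Delta_0}{\eta IT}+\frac{L\eta\sigma^2}M+656L^2\eta^2I^2G^2+\frac{11G^2\Lambda}{\rho T}.
\end{align*}
The last step uses \eqref{eq:epochs} and $L\eta I\le1/(8\rho\Lambda)$. In the first term, bound $1/\eta$ by the sum of the reciprocals of the three entries in \eqref{eq:eta}. In the second and third terms, bound $\eta$ by the second and third entries, respectively. This gives the lemma.\hfill$\square$

\end{document}
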